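# THE MINIMAX RATE OF OFFLINE PREFERENCE-BASED VALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much data offline preference-based reinforcement learning (PbRL) requires under the uniform concentrability coefficient of Kang & Oh (2026). Their algorithm, PVO, uses order $H^2(\log|\mathcal P|+\log|\mathcal F|)/\varepsilon^2$ trajectories, where $H$ is the horizon and $\mathcal P,\mathcal F$ are the transition and value classes. We introduce *Screened Value Optimization* (SVO), which tests Bellman backups with weights that accumulate along each trajectory. For normalized returns, SVO reduces the coefficient of $\log|\mathcal P|$ from $H^2$ to $\min\{H,\log n\}$, where $n$ is the sample size. It needs only value-equivalent models, and its bound does not grow with the horizon when the induced returns are bounded. Together with two variants and three lower bounds, this gives the minimax rate over finite function classes up to an absolute constant. In particular, the remaining logarithm is necessary.

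## 1 INTRODUCTION

In offline PbRL, a learner must find a good policy from logged trajectories and from comparisons between some of them. The comparisons carry information about the reward, and the trajectories carry information about the dynamics. A sample complexity theory should say how much of each is needed.

Kang & Oh (2026) study this question through the *induced reward* of a value function, which is the reward that would make that function optimal. Suppose there are $M$ labeled and $N$ unlabeled trajectory pairs. Let $d_R,d_P,d_F$ be the log-cardinalities of the reward, transition and value classes, and let $C$ be their concentrability coefficient. For normalized returns, the logistic link and constant confidence, their Theorem 4.1 bounds the suboptimality of PVO by a multiple of

$$C\sqrt{\frac{d_R}{M}+\frac{H^2(d_P+d_F)}{N}}.\tag{1}$$

This bound charges $H^2$ for learning the dynamics, which are often the most complex part of the problem. We show that, with $n=M+N$, the minimax rate is

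$$C\sqrt{\frac{\min\{d_R,d_F\}}{M}+\frac{\min\{H,\log n\}\,d_P+H^2\min\{d_F,d_P\}}{n}}.\tag{2}$$

The paper makes the following contributions.

- **Algorithm.** SVO controls the backup error summed over a whole trajectory. It fits no transition density and estimates no conditional variance.
- **Upper Bounds.** The guarantee of SVO implies that of PVO under weaker assumptions, and it separates the horizon from $d_P$ (Theorem 4.1). One variant needs no reward class, and another removes $d_F$ from the trajectory term (Theorem 4.2).
- **Minimax Optimality.** Every term of (2) is necessary (Theorem 4.3). Moreover, the single-policy version of the coefficient does not suffice for learning (Proposition 4.4).

### 1.1 RELATED WORK

**Offline PbRL Theory.** The closest work is Kang & Oh (2026), from which we take the induced reward, the coefficient and the suboptimality decomposition. We know of no earlier improvement of (1) under that coefficient.

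Other guarantees use different coverage conditions. Zhan et al. (2024) have separate single-policy coefficients for rewards and transitions, and Kang & Oh (2025) use trajectory density ratios. Jia et al. (2025) and Ren & Xie (2026) use state-action density ratios. The latter obtain the rate $\widetilde O(H^2\sqrt{C_{sa}/n})$ for per-step rewards in $[0,1]$ under Bellman completeness. These results are not comparable with (2), since density ratios can be infinite while $C\le 1$.

**Horizon Dependence.** Total-variance arguments (Azar et al., 2013) give nearly horizon-free bounds through variance-weighted regression (Zhou & Gu, 2022) and through maximum likelihood (Wang et al., 2024). Xi & Xie (2026) settle the horizon dependence for independent transitions under Bellman completeness. In these works rewards are known or observed, whereas we must control the second moment of an unobserved return. Our test builds on comparison with a competing backup (Antos et al., 2008) and on value-equivalent models (Ayoub et al., 2020; Grimm et al., 2020).

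**Lower Bounds.** Hiding Bellman errors in a mixture of MDPs follows Foster et al. (2022), and Xi & Xie (2026) hide exit rates in this way. Proposition 4.4 adapts the near-tie mechanism of Liu et al. (2026).

## 2 PRELIMINARIES

**Markov Decision Processes.** The environment has horizon $H$, a finite action set, initial state $s_1$, transitions $P^\star$ and reward $r^\star$. For a trajectory $\tau$, write $r(\tau)=\sum_h r_h(s_h,a_h)$. Let $Q^\star,V^\star$ be the optimal value functions, and let $\pi^\star$ be greedy for $Q^\star$. Ties are always broken by a fixed rule. Define

$$\mathrm{SubOpt}(\pi)=\mathbb E_{\pi^\star}[r^\star(\tau)]-\mathbb E_{\pi}[r^\star(\tau)].$$

**Offline Preference Data.** The *pool* consists of $n=M+N$ pairs $(\tau^0,\tau^1)$. Its $2n$ trajectories, denoted $\mathcal T$, are independent draws from a reference policy $\mu$. Write $\Delta(r)=r(\tau^1)-r(\tau^0)$. Each of the first $M\ge1$ pairs has an independent label $y\sim\mathrm{Bernoulli}(\Phi(\Delta(r^\star)))$.

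The link $\Phi$ is known and has a positive continuous derivative on $I=[-2R_{\max},2R_{\max}]$, the range of return differences. Set

$$\kappa=\sup_I\frac1{\Phi'},\qquad \Lambda=\sup_I\Phi',\qquad \nu=\sup_I\frac{\Phi(1-\Phi)}{(\Phi')^2}.$$

Always $\nu\le\kappa^2/4$, and $\nu=\kappa$ for the logistic link.

**Function Approximation.** The learner has three finite classes.

- $\mathcal R$ contains reward functions.
- $\mathcal F$ contains sequences $f=(f_h)_{h\le H}$ with $|f_h|\le V_{\max}$. We write $V_{h,f}(s)=\max_a f_h(s,a)$ and $V_{H+1,f}=0$. The greedy policy is $\pi_f$, and $\Pi_{\mathcal F}=\{\pi_f:f\in\mathcal F\}$.
- $\mathcal P$ contains *backup models* $P=(P_h)_{h\le H}$. Each $P_h$ maps functions of the state bounded by $V_{\max}$ to state-action functions bounded by $V_{\max}$. A transition kernel is a backup model, acting by conditional expectation, but we do not require linearity.

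**Additional Notations.** For $B\in(0,\infty]$, let

$$\|r\|_{\mu,B}^2=\mathbb E_{\tau^0,\tau^1\sim\mu}\min\{\Delta(r)^2,B^2\},$$

and let $\|r\|_{n,B}^2$ be the corresponding average over the pool. Both $\|\cdot\|_{\mu,B}$ and $\|\cdot\|_{n,B}$ satisfy the triangle inequality. We omit $B$ when it is infinite. The symbols $\lesssim$ and $\asymp$ hide absolute constants only, and $\delta\in(0,1/2]$.

## 3 ALGORITHM

This section builds a test for backup models and then uses it to select a value function.

### 3.1 TESTING BACKUPS ALONG A TRAJECTORY

**Definition 1** (Induced Reward; Kang & Oh, 2026). *For $f\in\mathcal F$, let $r_{h,f}=f_h-P_h^\star V_{h+1,f}$. For a candidate $\theta=(f,P)\in\mathcal F\times\mathcal P$, let $r_{h,\theta}=f_h-P_hV_{h+1,f}$.*

We want $r_\theta(\tau)$ to be close to $r_f(\tau)$. Their difference is a sum of $H$ backup errors, and bounding each separately loses powers of $H$. We therefore test the sum.

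Fix a candidate $\theta=(f,P)$, a challenger $P'\in\mathcal P$ and a parameter $L>0$. Along a trajectory, define the residual, the disagreement and the accumulated disagreement:

$$\xi_h=V_{h+1,f}(s_{h+1})-P_hV_{h+1,f}(s_h,a_h),$$

$$e_h=(P_h'V_{h+1,f}-P_hV_{h+1,f})(s_h,a_h),\qquad A_h=\sum_{t\le h}|e_t|.$$

The weights and the penalty are

$$w_h=\operatorname{sgn}(e_h)\min\{A_h,LV_{\max}\},\qquad \psi=A_H\min\{A_H,LV_{\max}\}.$$

Each $w_h$ is determined before $s_{h+1}$ is drawn. On every trajectory,

$$\sum_hw_he_h\ \ge\ \int_0^{A_H}\min\{x,LV_{\max}\}\,dx\ \ge\ \frac\psi2,\qquad\quad \max_h w_h^2\le\psi.\tag{3}$$

If the challenger is correct, then $\xi_h$ has conditional mean $e_h$, so $\sum_hw_h\xi_h$ has drift at least $\psi/2$. Its quadratic variation is at most $\psi\sum_h\xi_h^2$. Neither estimate involves $H$.

Given a threshold $\ell$, we say that $\theta$ *survives* if it passes two tests:

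$$\sum_h\xi_h^2\le LV_{\max}^2\quad\text{and}\quad\Big|\sum_h\xi_h\Big|\le LV_{\max}\qquad\text{for every }\tau\in\mathcal T,\tag{T1}$$

$$\sum_{\tau\in\mathcal T}\sum_hw_h\xi_h\le\frac14\sum_{\tau\in\mathcal T}\psi+8LV_{\max}^2\ell\qquad\text{for every }P'\in\mathcal P.\tag{T2}$$

### 3.2 SCREENED VALUE OPTIMIZATION

For a candidate set $\Theta$, let $K$ be the number of value functions that appear in it. Set

$$\ell=\log\frac{10K|\mathcal P|^2}{\delta},\qquad \iota=\Big\lceil\log_2\frac{10n\ell}{\delta}\Big\rceil,\qquad L=\min\Big\{4H,\ 24\Big(1+\frac{R_{\max}^2}{V_{\max}^2}\Big)\iota\Big\}.\tag{4}$$

Let $\hat L_{\rm RW}(r)$ be the negative log-likelihood of the labels under $r$.

---

**Algorithm 1** SVO: Screened Value Optimization

1. Form $\Theta=\{\theta\in\mathcal F\times\mathcal P:r_\theta\in\mathcal R\}$ and set the parameters by (4).
2. Discard the candidates that fail (T1) or (T2).
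3. Among the survivors, choose $\hat\theta=(\hat f,\hat P)$ minimizing $\hat L_{\rm RW}(r_\theta)$.
4. Return $\hat\pi=\pi_{\hat f}$, or an arbitrary policy if nothing survives.

---

A pair $(r_\theta,P)$ determines $f$ by backward induction. Hence $K\le\min\{|\mathcal F|,|\mathcal R||\mathcal P|\}$.

### 3.3 TWO VARIANTS

**SVO-LS** uses no reward class. It screens $\Theta=\mathcal F\times\mathcal P$, so $K=|\mathcal F|$, and it also discards $\theta$ if $|r_\theta(\tau)|>R_{\max}$ for some $\tau\in\mathcal T$. For each $f$, it keeps only the first remaining candidate $(f,P)$ in a fixed order. It minimizes $\sum(y-\Phi(\Delta(r_\theta)))^2$ over this shortlist, summing over the labeled pairs, and returns the greedy policy.

**SVO-ML** applies when $\mathcal P$ consists of kernels. Let $\hat L_{\rm TR}(P)$ be the negative log-likelihood of all transitions in $\mathcal T$. This variant replaces Line 2 by the requirement

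$$\hat L_{\rm TR}(P)\le\min_{P'\in\mathcal P}\hat L_{\rm TR}(P')+2\log(4|\mathcal P|/\delta).$$

## 4 THEORETICAL ANALYSIS

Each assumption below follows from the assumption with the same number in Kang & Oh (2026). All proofs are in Appendix A.

**Assumption 1** (Reward Class). *$r^\star\in\mathcal R$, and $|r(\tau)|\le R_{\max}$ for all $r\in\mathcal R$ and all trajectories $\tau$.*

**Assumption 2** (Value Equivalence). *For each $f\in\mathcal F$, some $P^f\in\mathcal P$ satisfies $P^f_hV_{h+1,f}=P^\star_hV_{h+1,f}$ for all $h$.*

**Assumption 3** (Value Class). *$Q^\star\in\mathcal F$.*

**Definition 2** (Uniform Concentrability). *$\mathcal C_{\mu,B}(\mathcal F)$ is the least $C$ such that, for all $f\in\mathcal F$ and $\pi\in\Pi_{\mathcal F}$,*

$$\big|\mathbb E_\pi[(r_f-r^\star)(\tau)]-\mathbb E_\mu[(r_f-r^\star)(\tau)]\big|\le C\,\|r_f-r^\star\|_{\mu,B}.$$

The coefficient of Kang & Oh (2026) is $\mathcal C_\mu(\mathcal F)=\mathcal C_{\mu,\infty}(\mathcal F)$. Since $r^\star=r_{Q^\star}$, we have $\mathcal C_{\mu,B}=\mathcal C_\mu$ whenever $|r_f(\tau)|\le B/4$ almost surely under $\mu$ for every $f$. This always holds for $B=8HV_{\max}$.

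**Theorem 4.1** (Guarantee for SVO). *Under Assumptions 1–3, for any fixed $B\in(0,\infty)$, with probability at least $1-\delta$,*

$$\mathrm{SubOpt}(\hat\pi)\lesssim\mathcal C_{\mu,B}(\mathcal F)\sqrt{\frac{\nu\log(|\mathcal R|/\delta)}{M}+\frac{LV_{\max}^2\log(K|\mathcal P|/\delta)+B^2\log(K/\delta)}{n}}.$$

The algorithm uses neither $B$ nor the coefficient. Taking $B=8HV_{\max}$ and using $L\le4H$, $K\le|\mathcal F|$ and $\nu\le\kappa^2$ recovers the guarantee of PVO.

The gain is largest when $R_{\max}\lesssim V_{\max}$. The factor $H^2$ on $\log|\mathcal P|$ then becomes $L\lesssim\min\{H,\log(n\ell/\delta)\}$. If the induced returns are also $O(V_{\max})$, an $\varepsilon$-optimal policy is obtained from

$$M=O\Big(\frac{\mathcal C_\mu(\mathcal F)^2\nu\log(|\mathcal R|/\delta)}{\varepsilon^2}\Big),\qquad N=\widetilde O\Big(\frac{\mathcal C_\mu(\mathcal F)^2V_{\max}^2\log(K|\mathcal P|/\delta)}{\varepsilon^2}\Big),$$

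where even the hidden logarithm is free of $H$.

**Theorem 4.2** (Guarantees for the Variants). *Each of the following holds with probability at least $1-\delta$.*

*(a) Suppose Assumptions 2 and 3 hold and $|r^\star(\tau)|\le R_{\max}$ for all $\tau$. For any fixed $B\in(0,\infty)$, SVO-LS satisfies*

$$\mathrm{SubOpt}(\hat\pi)\lesssim\mathcal C_{\mu,B}(\mathcal F)\sqrt{\frac{\kappa^2\log(|\mathcal F|/\delta)}{M}+\frac{\kappa^2\Lambda^2LV_{\max}^2\ell+B^2\log(|\mathcal F|/\delta)}{n}}.$$

*(b) Suppose Assumptions 1 and 3 hold and $\mathcal P$ is a class of kernels containing $P^\star$. Then SVO-ML satisfies*

$$\mathrm{SubOpt}(\hat\pi)\lesssim\mathcal C_{\mu}(\mathcal F)\sqrt{\frac{\nu\log(\min\{|\mathcal R|,|\mathcal F||\mathcal P|\}/\delta)}{M}+\frac{H^2V_{\max}^2\log(|\mathcal P|/\delta)}{n}}.$$

To state optimality, take the logistic link and $R_{\max}=V_{\max}=1$. Fix $H\ge6$, $C\ge1$ and integers $k_R,k_F\ge2$, $k_P\ge4$, with logarithms $d_R,d_F,d_P$. Consider all problems of horizon $H$ such that:

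- Assumptions 1 and 3 hold, and $\mathcal P$ is a class of kernels containing $P^\star$;
- $|\mathcal R|\le k_R$, $|\mathcal F|\le k_F$, $|\mathcal P|\le k_P$ and $\mathcal C_\mu(\mathcal F)\le C$.

Let $\varepsilon^\star$ be the infimum of those $\varepsilon$ for which some learner, given the classes and the data, is $\varepsilon$-optimal with probability at least $0.9$ on every such problem.

**Theorem 4.3** (Minimax Rate). *If $M\ge\min\{d_R,d_F\}$ and $n\ge d_P^2$, then*

$$\varepsilon^\star\asymp\min\Bigg\{1,\ C\sqrt{\frac{\min\{d_R,d_F\}}{M}+\frac{\min\{H,\log n\}\,d_P+H^2\min\{d_F,d_P\}}{n}}\Bigg\}.$$

*The lower bound holds for all $n\ge d_P$ if $\log n$ is replaced by $\log(2n/d_P)$.*

The $H^2$ term comes from rare trajectories on which a wrong value function has an induced return of order $H$. One such trajectory refutes that function without any model, which explains why a large transition class does not increase this term.

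The term $\min\{H,\log n\}\,d_P$ is already necessary with two value functions and a known reward. Taking $d_P$ of order $n$ in that construction shows that Assumption 2 cannot simply be dropped.

Kang & Oh (2026) present uniform coverage as the price of a practical algorithm. The next result shows that no algorithm can work with the single-policy version of their coefficient.

**Proposition 4.4** (Single-Policy Coverage Is Insufficient). *Fix any $M,N$ and any learner. There is a problem with $H=6$, $\mathcal R=\{r^\star\}$, $|\mathcal F|=|\mathcal P|=12$, $Q^\star\in\mathcal F$ and $P^\star\in\mathcal P$ such that the inequality in Definition 2 holds for $\pi=\pi^\star$ and all $f$, with $C=1$ and $B=\infty$, and yet $\mathbb E[\mathrm{SubOpt}(\hat\pi)]\ge1/4$.*

**Scope.** These results are statistical. SVO enumerates candidates and challengers, so it lacks the computational simplicity of PVO.

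Kang & Oh (2026) write their classes as products over steps and assume $Q^\pi\in\mathcal F$ for every $\pi$. Their proof applies to arbitrary finite classes and uses only $Q^\star\in\mathcal F$, and Theorem 4.3 concerns that setting. Our upper bounds also cover their narrower setting. Our lower bounds use classes that share parameters across steps, and we do not claim that (2) is optimal for product classes.

## A DETAILED PROOFS

Write $\theta^\star=(Q^\star,P^{Q^\star})$. Then $r_{\theta^\star}=r^\star$, so $\theta^\star\in\Theta$.

### A.1 PROOF OF THEOREM 4.1

*Proof of Theorem 4.1.* We work on the events of Lemma A.1 and of Lemma B.2 with $\mathcal R'=\mathcal R$. Since $\theta^\star$ survives, $\hat L_{\rm RW}(r_{\hat\theta})\le\hat L_{\rm RW}(r^\star)$. The two lemmas give

$$\begin{aligned}\|r_{\hat f}-r^\star\|_{n,B}^2&\le2\|r_{\hat\theta}-r^\star\|_n^2+2\|r_{\hat\theta}-r_{\hat f}\|_{n,B}^2\\&\lesssim\frac{\nu\log(|\mathcal R|/\delta)}{M}+\frac{LV_{\max}^2\ell+B^2\log(K/\delta)}{n}.\end{aligned}\tag{5}$$

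By Lemma C.3 and a union bound, with probability at least $1-\delta/5$, all $K$ value functions in $\Theta$ satisfy

$$\|r_f-r^\star\|_{\mu,B}^2\le2\|r_f-r^\star\|_{n,B}^2+\frac{2B^2\log(5K/\delta)}{n}.\tag{6}$$

The three events fail with total probability at most $\delta$. Combine (5), (6) and Lemma C.1, noting that $\ell\lesssim\log(K|\mathcal P|/\delta)$. $\square$

**Lemma A.1** (Screening). *Suppose Assumptions 2 and 3 hold and $|r^\star(\tau)|\le R_{\max}$ for all $\tau$. Fix any $\Theta\subseteq\mathcal F\times\mathcal P$ containing $\theta^\star$. With probability at least $1-3\delta/5$, the candidate $\theta^\star$ survives, and every survivor $\theta=(f,P)$ satisfies*

$$\|r_\theta-r_f\|_{n,B}^2\lesssim\frac{LV_{\max}^2\ell+B^2\log(K/\delta)}{n}\qquad\text{for all }B>0.$$

*Proof.* The labels play no role, so we rescale to $V_{\max}=1$. Then $|\xi_h|\le2$, $|e_h|\le2$ and $|w_h|\le L$.

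**Step 1: the true candidate survives.** Fix $(\theta,P')$. Let $\Psi=\sum_{\tau\in\mathcal T}\psi$, and let $\bar\xi_h$ be the mean of $\xi_h$ given the history up to $(s_h,a_h)$. Apply Lemma C.2 to the variables $w_h\xi_h/(8L)$, ordered by trajectory and then by step.

There are at most $K|\mathcal P|^2$ pairs $(\theta,P')$. Thus, with probability at least $1-\delta/5$, all of them satisfy

$$\Big|\sum_{\tau,h}w_h(\xi_h-\bar\xi_h)\Big|\le\frac1{8L}\sum_{\tau,h}w_h^2\xi_h^2+8L\ell.$$

If $\theta$ passes (T1), then (3) turns this into

$$\Big|\sum_{\tau,h}w_h(\xi_h-\bar\xi_h)\Big|\le\frac\Psi8+8L\ell.\tag{7}$$

By Lemma B.1, $\theta^\star$ passes (T1) with probability at least $1-\delta/5$. It has $\bar\xi_h=0$, so by (7) it also passes (T2).

**Step 2: survivors have a small penalty.** Let $\theta=(f,P)$ survive. From now on take $P'=P^f$. Then

$$\bar\xi_h=e_h,\qquad (r_\theta-r_f)(\tau)=\sum_he_h.$$

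By (3), (7) and (T2),

$$\frac\Psi2\le\sum_{\tau,h}w_he_h\le\frac\Psi4+\frac\Psi8+16L\ell,\qquad\text{so}\qquad\Psi\le128L\ell.\tag{8}$$

**Step 3: few trajectories are exceptional.** The penalty grows only linearly once $A_H>L$, so large errors need a further argument. Let

$$\eta_h=\xi_h-e_h=V_{h+1,f}(s_{h+1})-P_h^\star V_{h+1,f}(s_h,a_h).$$

These are martingale differences bounded by $2$. They depend on $f$ but not on $P$. Call a trajectory *exceptional for $f$* if

$$\Big|\sum_h\eta_h\Big|>\frac1k\sum_h\eta_h^2+k\iota\qquad\text{for some integer }k\in[4,12\ell].$$

By Lemma C.2 applied to $\eta_h/k$, this has probability at most $24\ell e^{-\iota}\le1.2/n$. The number $Z_f$ of exceptional trajectories in $\mathcal T$ therefore satisfies

$$\mathbb Ee^{Z_f}\le\big(1+1.2(e-1)/n\big)^{2n}\le e^5.$$

Hence, with probability at least $1-\delta/5$, we have $Z_f\le5+\log(5K/\delta)$ for all $K$ value functions.

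**Step 4: the penalty controls all other trajectories.** We claim that a trajectory in $\mathcal T$ that is not exceptional satisfies

$$\Big(\sum_he_h\Big)^2\le9\psi.\tag{9}$$

Write $A=A_H$. If $A\le L$, then $\psi=A^2$ and the claim is immediate.

Suppose $A>L$. Since $A\le2H$, we have $L<4H$, so $L\ge24\iota$ by (4). Also $\psi=LA$, so (8) gives $A\le128\ell$. The integer $k=\lceil4\sqrt{A/L}\rceil$ thus satisfies

$$4\le k\le5\sqrt{A/L}\le12\ell.$$

By (T1) and $e_h^2\le2|e_h|$, we have $\sum_h\eta_h^2\le2L+4A\le6A$. As the trajectory is not exceptional,

$$\Big|\sum_h\eta_h\Big|\le\frac{6A}{k}+k\iota\le\Big(\frac32+\frac5{24}\Big)\sqrt{LA}\le2\sqrt{LA}.$$

Using (T1) again gives $|\sum_he_h|\le L+2\sqrt{LA}\le3\sqrt{LA}$, which is (9).

Finally, the pairs with no exceptional trajectory contribute at most $18\Psi$ to $n\|r_\theta-r_f\|_{n,B}^2$. The other pairs contribute at most $B^2Z_f$. The lemma follows from (8) and Step 3. $\square$

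### A.2 PROOF OF THEOREM 4.2

*Proof of (a).* The shortlist depends neither on the labels nor on the order of the pairs. We may therefore draw the pool first and then label a uniformly random subset of size $M$. Condition on a pool for which the conclusion of Lemma A.1 holds. The shortlist then contains some $\theta^\circ$ whose value function is $Q^\star$.

For a shortlisted $\theta$ and pair $i$, define

$$p_i=\Phi(\Delta_i(r^\star)),\qquad d_i=\Phi(\Delta_i(r_\theta))-p_i,\qquad \mathcal E_\theta=\frac1n\sum_{i=1}^n d_i^2.$$

The excess squared loss on pair $i$ is $Z_i=d_i^2-2d_i(y_i-p_i)$. Hoeffding's lemma and $d_i^2\le1$ give

$$\mathbb Ee^{-Z_i}\le e^{-d_i^2/2}\le1-d_i^2/3,\qquad \mathbb Ee^{Z_i}\le e^{3d_i^2/2}\le1+4d_i^2.$$

Let $S_\theta$ be the sum of $Z_i$ over the labeled subset. Maclaurin's inequality says that the average product of nonnegative numbers over all $M$-subsets is at most the $M$-th power of their mean. Hence

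$$\mathbb Ee^{-S_\theta}\le e^{-M\mathcal E_\theta/3},\qquad\mathbb Ee^{S_\theta}\le e^{4M\mathcal E_\theta}.$$

Put $u=\log(10|\mathcal F|/\delta)$. The shortlist has at most $|\mathcal F|$ members, so with probability at least $1-\delta/5$,

$$M\mathcal E_{\hat\theta}/3-u\le S_{\hat\theta}\le S_{\theta^\circ}\le4M\mathcal E_{\theta^\circ}+u.$$

All return differences involved lie in $I$. Lemma A.1 with $B=1/\Lambda$ therefore gives

$$\mathcal E_{\theta^\circ}\le\Lambda^2\|r_{\theta^\circ}-r_{Q^\star}\|_{n,1/\Lambda}^2\lesssim\frac{\Lambda^2LV_{\max}^2\ell+u}{n}.$$

Consequently,

$$\|r_{\hat\theta}-r^\star\|_n^2\le\kappa^2\mathcal E_{\hat\theta}\lesssim\frac{\kappa^2u}{M}+\frac{\kappa^2\Lambda^2LV_{\max}^2\ell}{n}.$$

Use this in place of Lemma B.2 in the proof of Theorem 4.1, and note that $\kappa\Lambda\ge1$. $\square$

*Proof of (b).* Let $u=\log(4|\mathcal P|/\delta)$. For $P\in\mathcal P$ and $h<H$, put $t_h=\|P_h(\cdot\mid s_h,a_h)-P_h^\star(\cdot\mid s_h,a_h)\|_1$. The Hellinger affinity of these two distributions is at most $e^{-t_h^2/8}$. Iterated conditioning shows that

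$$\mathbb E\exp\Big(\frac12\big[\hat L_{\rm TR}(P^\star)-\hat L_{\rm TR}(P)\big]+\frac18\sum_{\tau,h}t_h^2\Big)\le1.$$

With probability at least $1-\delta/4$, the exponent is at most $u$ for every $P$. Then $P^\star$ is kept, and every kept $P$ has $\sum_{\tau,h}t_h^2\le16u$.

The variable $Z_P=(\sum_ht_h)^2$ lies in $[0,4H^2]$, and for kept $P$ its sum over $\mathcal T$ is at most $16Hu$. By Lemma C.3, outside a further event of probability $\delta/4$, every kept $P$ has $\mathbb E_\mu Z_P\lesssim H^2u/n$.

For every $f$, we have $|(r_{(f,P)}-r_f)(\tau)|\le V_{\max}\sqrt{Z_P}$. Therefore

$$\|r_{\hat\theta}-r_{\hat f}\|_\mu^2\lesssim H^2V_{\max}^2u/n.$$

Since $(Q^\star,P^\star)$ is kept, Lemma B.2 bounds $\|r_{\hat\theta}-r^\star\|_\mu$. We apply it to $\mathcal R'=\{r_\theta:\theta\in\Theta\}$, which has at most $\min\{|\mathcal R|,|\mathcal F||\mathcal P|\}$ elements. The triangle inequality and Lemma C.1 finish the proof. $\square$

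### A.3 PROOF OF THEOREM 4.3

**Upper bound.** Suboptimality never exceeds $2$. Take $\delta=0.1$, and note that $\kappa,\Lambda,\nu$ are absolute constants.

If $d_P\le d_F$, use Theorem 4.2(b). Otherwise $\ell\lesssim d_P\le\sqrt n$, so $L\lesssim\min\{H,\log n\}$. In that case take $B=8H$, and use Theorem 4.1 if $d_R\le d_F$ and Theorem 4.2(a) if $d_R>d_F$.

**A common form for the lower bounds.** We build three families of layered MDPs. Rewards lie in $[0,1]$, occur only at step $H$, and depend only on the state. The absorbing states *win* and *lose* have final rewards $1$ and $0$. An action *pays $v$* if it leads to win with probability $v$ and to lose otherwise. Surplus actions duplicate listed ones.

Each instance has an index $i$, and its optimal action-value function $f^i$ depends only on that index. The classes $\mathcal R,\mathcal P,\mathcal F$ collect the rewards, kernels and optimal action-value functions of the family.

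At $s_1$ there is an action $0$, which $\mu$ always takes, and one *guess* for each index. Guesses lead to absorbing states, and

$$f^i_1(s_1,j)=\tfrac12+\gamma\mathbb 1\{j=i\},\qquad f_1^i(s_1,0)\le\tfrac12.$$

In an instance of index $i$, and for $j\ne i$, write $D=(r_{f^j}-r^\star)(\tau)$. For each family we verify two properties that do not depend on $\gamma$:

1. $(\mathbb E_\mu D)^2\le\operatorname{Var}_\mu D$ and $\operatorname{Var}_\mu D\ge\sigma^2$.
2. Under the uniform prior on instances, no estimator finds the index with probability above $3/4$.

Given these, set $\gamma=\min\{1/2,C\sigma/3\}$. A policy $\pi\in\Pi_{\mathcal F}$ makes some guess $l$, and telescoping gives

$$|\mathbb E_\pi D|=|f_1^j(s_1,l)-f_1^i(s_1,l)|\le\gamma.$$

Since $C\ge1$,

$$|\mathbb E_\pi D-\mathbb E_\mu D|\le\Big(\frac C3+1\Big)\sqrt{\operatorname{Var}_\mu D}\le C\sqrt{2\operatorname{Var}_\mu D}=C\|r_{f^j}-r^\star\|_\mu.\tag{10}$$

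Thus $\mathcal C_\mu(\mathcal F)\le C$. A policy with suboptimality below $\gamma/2$ guesses $i$ with probability above $1/2$, and so reveals the index. Property 2 then gives

$$\varepsilon^\star\ge\gamma/2\gtrsim\min\{1,C\sigma\}.\tag{11}$$

**Family 1: the label term.** There are $k=\min\{k_R,k_F\}$ instances with a common kernel. Each guess leads to its own absorbing state with the required final reward. Action $0$ leads to a uniformly random absorbing state $x\in\{\pm1\}^k$. In instance $i$, its final reward is $1/4+\beta x_i$, where

$$\beta^2=\frac{\log k}{16M}\le\frac1{16}.$$

Since the kernel is common, $r_{f^j}$ is the reward of instance $j$. Thus $D=\beta(x_j-x_i)$ under $\mu$, with mean $0$ and variance $2\beta^2$.

Let $\mathbb P_0$ have the same trajectories and fair-coin labels. Since $|2\Phi(z)-1|\le|z|/2$, the likelihood ratio of one labeled pair has second moment at most $1+\beta^2$. Lemma C.4 gives Property 2. So (11) holds with

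$$\sigma^2\asymp\min\{d_R,d_F\}/M.$$

**Family 2: the $H^2$ term.** There are $k=\min\{k_F,k_P\}$ instances with a common reward. Guesses pay the required amounts. The chain states are $(x,h)$, with $x\in\{0,1\}^k$ and $2\le h\le H-1$. Each has actions *stay* and *exit*, and $\mu$ always stays.

Put $p=(\log k)/(32n)\le1/32$. In instance $i$:

- With probability $p$, action $0$ leads to $(x,2)$ with $x$ uniform on $\{x:x_i=0\}$. Otherwise it leads to lose.
- Exit pays $x_i/2$.
- Stay leads to $(x,h+1)$ if $x_i=0$ and $h<H-1$. Otherwise it leads to lose.

Then $f^i$ vanishes at action $0$ and at every stay action, and its state value at $(x,h)$ is $x_i/2$. Let $E$ be the event that the trajectory enters the chain with $x_j=1$, which has probability $q=p/2$. Under $\mu$,

$$D=-\frac q2-\frac{H-3}2\mathbb 1_E,\qquad \mathbb E_\mu D=-\frac{q(H-2)}2,\qquad\operatorname{Var}_\mu D=\frac{q(1-q)(H-3)^2}4.$$

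Property 1 follows from $H\ge6$ and $q\le1/4$.

All logged returns are zero, so the labels are fair coins. Under the reference law $\mathbb P_0$, a trajectory enters the chain with probability $p$, draws $x$ uniformly from the whole cube, and runs to the end of the chain. The likelihood ratio of one trajectory has second moment $1+p$. Since $2np=(\log k)/16$, Lemma C.4 gives Property 2. So (11) holds with

$$\sigma^2\asymp H^2\min\{d_F,d_P\}/n.$$

**Family 3: the transition term.** Set

$$k=\lfloor k_P/2\rfloor,\qquad m=\min\Big\{H-3,\Big\lfloor\log_2\frac{2n}{\log k}\Big\rfloor\Big\}\ge1,\qquad q=\frac{\log k}{2000\,mn}\le2^{-m}.$$

The instances are the pairs $(i,u)\in\{1,2\}\times\{1,\dots,k\}$, and the index is $i$. They share one reward, and guesses pay the required amounts.

Action $0$ leads to $(b,x,0)$, where $b$ is uniform on $\{1,2\}$ and, independently, $x\in\{0,1\}^k$ has independent $\mathrm{Bernoulli}(q)$ coordinates. The states $(b,x,t)$, $0\le t\le m$, have actions stay and exit, and $\mu$ always stays. Exit pays $\frac12\mathbb 1\{b=i\}$. Stay leads to $(b,x,t+1)$ or to lose, and always to lose when $t=m$.

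We choose the continuation probabilities so that the greatest depth $G$ reached under $\mu$ satisfies, for $0\le t\le m$,

$$\mathbb P_{i,u}(G\ge t\mid b,x)=\begin{cases}2^{-t},&b=i,\\ 1,&b\ne i,\ x_u=1,\\ (2^{-t}-q)/(1-q),&b\ne i,\ x_u=0.\end{cases}$$

Averaging over $x$ gives, for both values of $b$,

$$\mathbb P_{i,u}(G\ge t\mid b)=2^{-t}.\tag{12}$$

The function $Q^\star$ vanishes on the chains with $b\ne i$. On those with $b=i$, it equals $1/2$ at exit and $\frac14\mathbb 1\{t<m\}$ at stay. At action $0$ it equals $1/4$. In particular, it does not depend on $u$. For $j\ne i$, under $\mu$,

$$D=\mathbb 1\{b=j\}\sum_{t=0}^{m-1}\Big(\frac14\mathbb 1\{G\ge t\}-\frac12\mathbb 1\{G\ge t+1\}\Big).$$

By (12), $\mathbb E_\mu D=0$. The event $\{b=j,\ x_u=1\}$ has probability $q/2$, and on it $D=-m/4$. So Property 1 holds with $\sigma^2=qm^2/32$.

For Property 2 we use the truncated second moment method (see Ingster & Suslina, 2003). The labels are again fair coins. Under $\mathbb P_0$, let $b$ and $x$ have the laws above, and let $G$ be independent of them with tail (12). Fix $i$, and let $\rho_u$ be the likelihood ratio of the data under $(i,u)$ with respect to $\mathbb P_0$.

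Condition under $\mathbb P_0$ on all the pairs $(b,G)$. Then $\rho_u$ depends only on the $u$-th coordinates of the vectors $x$, and by (12) it has conditional mean one. Hence

$$\mathbb E_0[\rho_u\rho_v]=1\qquad(u\ne v).$$

Let $Z_u$ count the trajectories with $b\ne i$ and $x_u=1$. Its mean under $\mathbb P_{i,u}$ is $nq$, so $\mathbb P_{i,u}(Z_u>50nq)\le1/50$. A counted trajectory contributes a factor of at most $2^m$ to $\rho_u$, and any other contributes at most $(1-q)^{-1}$. On $\{Z_u\le50nq\}$, therefore,

$$\rho_u\le2^{50mnq}(1-q)^{-2n}\le e^{40mnq}=k^{1/50}.$$

Define $W=k^{-1}\sum_u\rho_u\mathbb 1\{Z_u\le50nq\}$. Then

$$\mathbb E_0W\ge\frac{49}{50},\qquad\mathbb E_0W^2\le1+\frac{k^{1/50}-1}{k}\le\frac{51}{50},$$

so $\mathbb E_0(W-1)^2\le3/50$. It follows that

$$\mathrm{TV}\Big(\frac1k\sum_u\mathbb P_{i,u},\,\mathbb P_0\Big)=\mathbb E_0\Big(1-\frac1k\sum_u\rho_u\Big)_+\le\mathbb E_0|1-W|<\frac14.$$

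The mixtures for $i=1$ and $i=2$ are thus within total variation $1/2$, which gives Property 2. So (11) holds with

$$\sigma^2\asymp\frac{m\log k}{n}\gtrsim\min\Big\{H,\log\frac{2n}{d_P}\Big\}\frac{d_P}{n}.$$

The largest of the three values of $\sigma^2$ is at least one third of their sum. When $n\ge d_P^2$, we also have $\log(2n/d_P)\ge\frac12\log n$. This completes the proof. $\square$

### A.4 PROOF OF PROPOSITION 4.4

Take Family 2 with $H=6$, $k=12$, $C=1$ and $p=1/(16n)$. Property 1 still holds, with $\sigma^2=\operatorname{Var}_\mu D$. We make one change: in instance $i$, each guess $j\ne i$ leads to a new state $z$, where action $l$ pays $\frac12\mathbb 1\{l=i\}$.

This changes neither the optimal action values at $s_1$ nor the law of $D$ under $\mu$. The optimal policy still guesses $i$ and reaches an absorbing state, so (10) holds for $\pi=\pi^\star$.

For any fixed policy, the values over the twelve instances sum to at most $(1/2+\gamma)+1/2\le3/2$. Their average is at most $1/8$. With probability at least $1-2np=7/8$, no logged trajectory enters the chain, and on that event the data carry no information about $i$.

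The learner's expected value, averaged over $i$, is therefore at most $1/8+1/8$. The optimal value exceeds $1/2$, so some instance has expected suboptimality at least $1/4$. $\square$

## B CONCENTRATION LEMMAS

**Lemma B.1.** *If $|r^\star(\tau)|\le R_{\max}$ for all $\tau$, then $\theta^\star$ passes (T1) with probability at least $1-\delta/5$.*

*Proof.* We combine the total-variance argument with the classical stopping argument behind Khasminskii's lemma. Rescale to $V_{\max}=1$ and write $R=R_{\max}$. If $L=4H$, then (T1) always holds. So assume $L=24(1+R^2)\iota$.

Let $\mathcal G_h$ be the history up to $s_h$, and put

$$X_h=\sum_{t<h}r_t^\star(s_t,a_t)+V_h^\star(s_h),\qquad Y_h=\sum_{t<h}r_t^\star(s_t,a_t)+Q_h^\star(s_h,a_h).$$

Both are conditional expectations of a full return, so both lie in $[-R,R]$. We have $g_h:=X_h-Y_h\ge0$ and $X_{h+1}=Y_h+\xi_h$, where $\xi_h$ is centered given $\mathcal G_h$ and $a_h$. Since $R-Y_h\ge R-X_h\ge0$,

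$$\mathbb E[g_h\mid\mathcal G_h]=X_h-\mathbb E[X_{h+1}\mid\mathcal G_h],$$

$$\mathbb E[\xi_h^2\mid\mathcal G_h]\le\mathbb E[(R-X_{h+1})^2\mid\mathcal G_h]-(R-X_h)^2.$$

Let $z_h=g_h/(2R)+\xi_h^2/(4R^2)\in[0,2]$ and $S=\sum_hz_h$. Telescoping gives $\mathbb E[\sum_{t\ge h}z_t\mid\mathcal G_h]\le2$ for every $h$.

For $x\ge0$, stop when the partial sum of the $z_h$ first exceeds $x$. It is then at most $x+2$. By Markov's inequality, the remainder exceeds $4$ with conditional probability at most $1/2$. Hence $\mathbb P(S>x+6)\le\frac12\mathbb P(S>x)$, and so $\mathbb P(S>6\iota)\le2^{-\iota}$.

With probability at least $1-\delta/5$, all $2n$ trajectories therefore have $S\le6\iota$. On each of them,

$$\sum_h\xi_h^2\le24R^2\iota\le L,\qquad\Big|\sum_h\xi_h\Big|=\Big|X_{H+1}-X_1+\sum_hg_h\Big|\le14R\iota\le L.\qquad\square$$

**Lemma B.2.** *Under Assumption 1, fix $\mathcal R'\subseteq\mathcal R$ containing $r^\star$. With probability at least $1-\delta/5$, every $r\in\mathcal R'$ with $\hat L_{\rm RW}(r)\le\hat L_{\rm RW}(r^\star)$ satisfies*

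$$\|r-r^\star\|_\mu^2+\|r-r^\star\|_n^2\lesssim\frac{\nu\log(|\mathcal R'|/\delta)}{M}.$$

*Proof.* This is the standard Hellinger analysis of maximum likelihood. The function $\alpha=\arcsin\sqrt\Phi$ has derivative at least $1/(2\sqrt\nu)$ inside $I$. For $x,x'\in I$, the affinity of $\mathrm{Bernoulli}(\Phi(x))$ and $\mathrm{Bernoulli}(\Phi(x'))$ is

$$\cos(\alpha(x)-\alpha(x'))\le1-0.4(\alpha(x)-\alpha(x'))^2\le1-\frac{(x-x')^2}{10\nu}.$$

Markov's inequality for the square root of the likelihood ratio gives

$$\mathbb P\big(\hat L_{\rm RW}(r)\le\hat L_{\rm RW}(r^\star)\big)\le\exp\Big(-\frac{M\|r-r^\star\|_\mu^2}{10\nu}\Big).$$

A union bound yields the population estimate with failure probability $\delta/10$.

Affinities are nonnegative, so $\Delta(r-r^\star)^2\le10\nu$. By Lemma C.3, outside a further event of probability $\delta/10$, every $r\in\mathcal R'$ satisfies

$$\|r-r^\star\|_n^2\le2\|r-r^\star\|_\mu^2+\frac{10\nu\log(10|\mathcal R'|/\delta)}{n}.$$

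The claim follows because $n\ge M$. $\square$

## C SUPPORTING LEMMAS

The lemmas in this section are known, and we include their short proofs.

**Lemma C.1** (Suboptimality Decomposition; Kang & Oh, 2026). *Suppose Assumption 3 holds, $B\in(0,\infty]$ and $\mathcal C_{\mu,B}(\mathcal F)<\infty$. Then every $f\in\mathcal F$ satisfies*

$$\mathrm{SubOpt}(\pi_f)\le2\,\mathcal C_{\mu,B}(\mathcal F)\,\|r_f-r^\star\|_{\mu,B}.$$

*Proof.* The function $f$ solves the Bellman optimality equation for the reward $r_f$, so $\pi_f$ is optimal for $r_f$. With $D=(r_f-r^\star)(\tau)$, this gives

$$\mathrm{SubOpt}(\pi_f)\le(\mathbb E_{\pi_f}D-\mathbb E_\mu D)-(\mathbb E_{\pi^\star}D-\mathbb E_\mu D).$$

Both policies belong to $\Pi_{\mathcal F}$, so Definition 2 bounds both terms. $\square$

**Lemma C.2.** *Let $(x_t)$ be a finite adapted sequence with $|x_t|\le1/2$ and conditional means $\bar x_t$. With probability at least $1-2e^{-u}$,*

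$$\Big|\sum_t(x_t-\bar x_t)\Big|\le\sum_tx_t^2+u.$$

*Proof.* We use $e^{x-x^2}\le1+x$ for $x\ge-1/2$, as in Cesa-Bianchi et al. (2007). For either sign, $e^{\pm x_t-x_t^2}$ has conditional mean at most $e^{\pm\bar x_t}$. Thus $\exp(\pm\sum_t(x_t-\bar x_t)-\sum_tx_t^2)$ has mean at most one, and Markov's inequality applies. $\square$

**Lemma C.3.** *Let $Z_1,\dots,Z_m\in[0,b]$ be i.i.d. Each of the following holds with probability at least $1-e^{-u}$:*

$$m\,\mathbb EZ_1\le2\sum_iZ_i+2bu,\qquad\quad\sum_iZ_i\le2m\,\mathbb EZ_1+bu.$$

*Proof.* Apply Markov's inequality to $\exp(\mp\sum_iZ_i/b)$, using $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. $\square$

**Lemma C.4.** *Let $k\ge2$, and suppose $\mathbb E_0[(d\mathbb P_i/d\mathbb P_0)^2]\le k^{1/16}$ for $i=1,\dots,k$. If $i$ is uniform and the data have law $\mathbb P_i$, then no estimator finds $i$ with probability above $3/4$.*

*Proof.* Each $\chi^2$ divergence is at most $k^{1/16}-1\le k/16$. Let $E_i$ be the event that the estimator outputs $i$. Cauchy–Schwarz gives

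$$\mathbb P_i(E_i)\le\mathbb P_0(E_i)+\tfrac14\sqrt{k\,\mathbb P_0(E_i)}.$$

The events are disjoint, so a second application gives $\sum_i\mathbb P_i(E_i)\le1+k/4\le3k/4$. $\square$
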